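# Calendar Time as an Instrumental Variable for Competing Risks under an Arbitrary Secular Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calendar time is often used as an instrumental variable for a newly introduced treatment. This requires that outcomes would not have changed over the years for any other reason. We show that, for time-to-event and competing risks data, this exclusion restriction can be removed. Calendar time may add an unknown function of period and follow-up time to the subdistribution hazard. If the prescribing rule varies within an unknown affine family of dimension $d$, this function is identified for almost every pattern of uptake. The unmeasured confounder is unrestricted, as are its effect on the hazard and its interaction with treatment. No comparison group or negative control is used. Three periods suffice for $d=1$ and seven for $d=2$, and both numbers are best possible. In general $d^2+d+2$ periods suffice. We give a two-stage estimator that is asymptotically Gaussian at the root-$n$ rate under exposure-dependent censoring. When the confounder is bounded and has a constant additive effect, we also prove identification for any prescribing rule that increases continuously and strictly with calendar time.

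## 1 Introduction

Patients who receive a new drug usually differ from other patients in ways that a registry does not record. The date of treatment is then an attractive instrumental variable (IV), since it strongly predicts use of the drug and may be unrelated to the patient's condition. Its weakness is the exclusion restriction. Supportive care and the management of relapse also change over the years, and an IV analysis credits all such improvement to the drug.

The study of rituximab in lymphoma by Zheng, Dai, Hari and Zhang [23] shows how much depends on this point. They developed a two-stage IV estimator for an additive subdistribution hazard model. With year of transplant as a covariate, the coefficient of rituximab for relapse was $-0.0022$ ($p=0.18$). With year of transplant as an instrument, it was $-0.0104$ ($p=0.0007$). The first analysis assumes no unmeasured confounding and the second assumes no secular trend. The authors chose the second on clinical grounds. We ask whether the data can separate the drug from the trend when both problems are present.

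IV methods for additive hazards [11, 14] and for competing risks [3, 13, 15, 22] assume the exclusion restriction. Methods that relax it need something in its place. Kang *et al.* [9] need several candidate instruments, some of them valid. The trend-in-trend design [8] and instrumented difference-in-differences [20] need observed groups that adopt the treatment at different speeds. Ying [21] uses treatment switching during follow-up and a common treatment effect.

Two approaches are closest to ours. Tchetgen Tchetgen, Sun and Walter [17], building on Lewbel [10], allow a direct effect of the instrument in an additive hazards model. There the confounder may modify neither the effect of treatment nor the additive effect of the instrument on treatment. Liu *et al.* [12] relax the exclusion restriction when the treatment probability is a function of the instrument times a function of the confounder. Both first stages are particular one-dimensional families. We allow an unknown family of any finite dimension, and we leave the hazards under the two treatments unrelated. We identify the trend itself, so that standard IV analyses can be applied after it has been removed.

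Mathematically, the problem is one of projective reconstruction from one-dimensional images. Periods play the role of points and follow-up times the role of cameras. The planar case, our $d=2$, was studied by Åström and Kahl [2]. The reconstruction theorems in general dimension [6, 7] assume generic cameras. That assumption excludes the cases of most statistical interest, namely no treatment effect and a homogeneous effect. Our main step shows that continuity in follow-up time can replace it.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives a closed form and a numerical example. Section 5 returns to the transplant study, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Model

### 2.1 Notation

Let $T$ be the failure time, $\epsilon\in\{1,\dots,K\}$ the cause and $C$ the censoring time. Let $X\in\{0,1\}$ be the exposure, $Z\in\{1,\dots,L\}$ the calendar period and $U$ the unmeasured confounder, which takes values in any measurable space. These are $X_e$, $X_I$ and $X_u$ in [23]. Everything may be read within a stratum of measured covariates. We observe $n$ independent copies of $\{T^*,\ I(T\le C)\epsilon,\ X,\ Z\}$, where $T^*=\min(T,C)$.

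Let $(T^x,\epsilon^x)$ be the outcome under exposure $x$, so that $(T,\epsilon)=(T^X,\epsilon^X)$. For $t\in[0,\tau]$ define
$$F^x(t|z,u)=P(T^x\le t,\ \epsilon^x=1\mid Z=z,U=u),$$
and let $F^x(t|z)$ be its average over $U$. The observable functions we use are
$$M_x(t,z)=P(X=x\mid Z=z)\{1-P(T\le t,\ \epsilon=1\mid X=x,Z=z)\}.$$
We write $M_x(t)\in\mathbb R^L$ for the vector over periods, and likewise for other functions of $(t,z)$. The symbol $\circ$ denotes the entrywise product.

### 2.2 Structural Model with an Additive Secular Trend

We assume that
$$1-F^x(t|z,u)=S_x(t|u)\,e^{-A(t,z)},\qquad A(t,1)=0. \tag{1}$$
When hazards exist, this says that the subdistribution hazard is $h_x(t,u)+\partial_tA(t,z)$, with $h_0$, $h_1$ and $A$ all unspecified. The exclusion restriction is the case $A=0$.

For the exposure we assume that
$$\pi_z(U):=P(X=1\mid Z=z,U)=b_0(U)+\theta_z^{\mathsf T}b(U),\qquad \theta_z\in\mathbb R^d. \tag{2}$$
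The functions $b_0$ and $b$ and the vectors $\theta_z$ are unknown. The following cases are included.

- The linear first stage of [23], read as a linear probability model, has $d=1$ and $b\equiv1$. The multiplicative first stage of [12] has $d=1$ and $b_0\equiv0$.
- Physicians follow $d+1$ arbitrary prescribing rules, in proportions that change with the period. A gradual switch from an old rule to a new one has $d=1$.
- A linear probability model in $q$ continuous confounders, with coefficients that change with the period, has $d=q+1$.

Put $r=d+1$ and $y_z=(1,\theta_z^{\mathsf T})^{\mathsf T}$, and define vectors in $\mathbb R^r$ by
$$g_0(t)=E\left[S_0(t|U)\begin{pmatrix}1-b_0(U)\\-b(U)\end{pmatrix}\right],\qquad g_1(t)=E\left[S_1(t|U)\begin{pmatrix}b_0(U)\\b(U)\end{pmatrix}\right].$$
An additive trend is preserved by averaging over $U$. Under Assumption 1 below,
$$M_x(t,z)=e^{-A(t,z)}a_x(t,z),\qquad a_x(t,z)=g_x(t)^{\mathsf T}y_z. \tag{3}$$
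The functions $a_x$ are what we would observe if each period kept its own prescribing rule but had the standard of care of period 1. They are the data of a valid IV study.

Let $Y$ be the $L\times r$ matrix with rows $y_z^{\mathsf T}$, and let $V$ be its column space. By (3), all the vectors $a_x(t)$ lie in $V$. We therefore look for a rescaling of the periods that puts all the $M_x(t)$ into one subspace of low dimension.

### 2.3 Two-Stage Estimator

Obtain $\hat M_x(t,z)$ from sample proportions and the Aalen–Johansen estimator in each cell $(x,z)$. For a large constant $\bar w$, let
$$\mathcal W=\{w\in[1/\bar w,\bar w]^L:w_1=1\}.$$
For a subspace $H\subset\mathbb R^L$ define
$$Q(H,\hat M)=\sum_{x}\operatorname{dist}^2\{\hat M_x(0),H\}+\int_0^\tau\min_{w\in\mathcal W}\sum_x\operatorname{dist}^2\{w\circ\hat M_x(t),H\}\,dt. \tag{4}$$

In the first stage, let $\hat d$ be the least $k\ge1$ for which some $H$ of dimension $k+1$ has $Q(H,\hat M)\le n^{-1/2}$. Let $\hat V$ minimize $Q$ in that dimension, and let $\hat w(t)$ be the inner minimizer at $\hat V$. Set
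$$\hat A(t)=\log\hat w(t),\qquad \hat a_x(t)=\hat w(t)\circ\hat M_x(t).$$
In the second stage, substitute $\hat A$ and $\hat a_x$ into an ordinary IV formula, such as those in Corollary 1.

## 3 Theoretical Results

We use the following conditions.

**Assumption 1:** $Z$ is independent of $U$. For each $x$, $(T^x,\epsilon^x)$ is independent of $X$ given $(Z,U)$.

**Assumption 2:** $C$ is independent of $(T,\epsilon)$ given $(X,Z)$, and $P(X=x,T^*>\tau\mid Z=z)>0$ for all $x$ and $z$.

**Assumption 3:** Model (1) holds. The functions $S_x(t|u)>0$ and $A(t,z)$ are continuous in $t$, with $S_x(0|u)=1$ and $A(0,z)=0$.

**Assumption 4:** Every period has positive probability, and (2) holds with $b_0$ and $b$ bounded. The $\theta_z$ belong to an open set $\Theta\subset\mathbb R^d$ on which $b_0(U)+\theta^{\mathsf T}b(U)$ lies in $[0,1]$ and has mean in $(0,1)$.

**Assumption 5:** (i) For each $t$, the vectors $g_0(t)$ and $g_1(t)$ are linearly independent. (ii) No $v\ne0$ satisfies $E\{v^{\mathsf T}b(U)S_x(t|U)\}=0$ for all $t$ and $x$.

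**Assumption 6:** $\sup_{t,z}|A(t,z)|<\log\bar w$.

Assumption 2 lets censoring depend on exposure and period, and it makes $M$ identifiable. Assumption 5(i) is relevance of the instrument. It holds at $t$ if the observed ratio $M_1(t,z)/M_0(t,z)$ differs between two periods. It holds at every $t$ if two distinct rules in the family are ordered pointwise in $U$. Assumption 5(ii) says that $d$ is not overstated, since a direction $v$ that violates it has no effect on $a_0$ or $a_1$. Assumption 6 is used only for estimation.

Define
$$L_1=3,\qquad L_2=7,\qquad L_d=d^2+d+2\quad(d\ge3).$$

**Theorem 1:** *Fix the law of $U$ and the functions $b_0,b,S_0,S_1$. Suppose that Assumptions 1–5 hold and $L\ge L_d$. There is a Lebesgue null set $\mathcal N\subset\Theta^L$, not depending on $A$, with the following property. If $(\theta_1,\dots,\theta_L)\notin\mathcal N$, then every model that satisfies Assumptions 1–4 with dimension $\tilde d\le d$ and gives the same observed law has*
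$$\tilde d=d\qquad\text{and}\qquad\tilde A=A.$$
*For $d=1$, one may take $\mathcal N$ to be the set on which the $\theta_z$ have fewer than three distinct values.*

The competing model may have a different confounder and need not be generic. The null set concerns uptake only, so the theorem applies to every pair $S_0,S_1$ allowed by Assumption 5, including $S_0=S_1$. The dimension is identified as the smallest one that fits. In particular, if two models satisfy the hypotheses with their own dimensions and give the same law, then their dimensions and trends agree.

The proof has two steps. A dimension count shows that a second explanation of the $L$ periods extends to an open set of hypothetical periods. This defines a possibly nonlinear change of the uptake parameter. We then use its second derivative, and continuity in $t$, to show that the change is projective and leaves the trend unchanged.

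**Corollary 1:** *Under the conditions of Theorem 1, $a_0$ and $a_1$ are identified, and so are the following quantities.*

*(a) Suppose that $S_1(t|U)=e^{-B(t)}S_0(t|U)$. Then $B$, $F^0(t|z)$ and $F^1(t|z)$ are identified. The points $(a_1(t,z),a_0(t,z))$ lie on the line*
$$a_0(t,z)=\{1-F^0(t|1)\}-e^{B(t)}a_1(t,z). \tag{5}$$

*(b) Suppose that $\pi_z(U)\le\pi_{z'}(U)$, with strict inequality with positive probability. Then, for any effect heterogeneity,*
$$\frac{E[\{\pi_{z'}(U)-\pi_z(U)\}F^x(t|1,U)]}{E\{\pi_{z'}(U)-\pi_z(U)\}}=1-\frac{a_x(t,z')-a_x(t,z)}{a_x(0,z')-a_x(0,z)}. \tag{6}$$

**Proof:** Both identities follow from (1)–(3). For (a), the construction of $\mathcal N$ ensures that $Y$ has rank $r$, so $a_0(t)$ and $a_1(t)$ are linearly independent. By (5), $a_1(t,z)$ then varies with $z$, and the line is determined. The remaining curves follow from (1). ∎

Part (a) contains the model of [23], in which $B(t)=\beta_et$. We estimate the line by least squares across periods. Part (b) is the complier cumulative incidence of [15], under the care of period 1. It is the population curve when $\pi_{z'}-\pi_z$ does not depend on $U$, as in [19]. Thus the usual IV formulas remain available without the exclusion restriction.

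**Theorem 2:** *Under the conditions of Theorem 1 and Assumption 6, $P(\hat d=d)\to1$, and*
$$\sqrt n\,(\hat A-A,\ \hat a_0-a_0,\ \hat a_1-a_1)$$
*converges weakly to a mean zero Gaussian process in the supremum norm on $[0,\tau]$. The same holds for the second-stage estimators under the respective conditions of Corollary 1. The nonparametric bootstrap, with $\hat d$ held fixed, consistently estimates these limits.*

No nonsingularity condition has to be added. We prove that the Hessian of (4) is positive definite.

**Theorem 3:** *Let $d=1$ and $L=2$, or let $d\ge2$ and $2\le L\le2d+2$. There is a model satisfying Assumptions 1–5 such that, for a nonempty open set of $(\theta_1,\dots,\theta_L)$, a second model satisfying the same assumptions with the same $d$ has the same observed law and a different trend.*

So $L_1=3$ and $L_2=7$ cannot be lowered. Theorem 3 also shows that, with no bound on $d$, no fixed number of periods suffices.

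Our last result drops (2) and all genericity. In exchange, calendar time is continuous and the confounder enters the hazard as it does in [23], with $U$ standing for their $\beta_u^{\mathsf T}X_u$.

**Theorem 4:** *Let $Z$ have a positive density on an open interval, and let $U$ be real and bounded, with unknown distribution. Suppose that Assumptions 1 and 2 hold and*
$$1-F^x(t|z,u)=\exp\{-A(t,z)-xB(t)-ut\}, \tag{7}$$
*where $A$ and $B$ are continuous in $t$, vanish at $t=0$ and are otherwise unspecified. Suppose that $\pi_z(u)$ is continuous and strictly increasing in $z$ for each $u$. Then $B$ and the curves $F^x(t|z)$, for almost every $z$, are identified among all models of the form (7) with a bounded confounder that satisfy Assumptions 1 and 2.*

This covers logistic and probit adoption curves. Strict monotonicity cannot simply be omitted. Let $U$ and $Z$ be independent and uniform on $(0,1)$, and let $X=I(U<Z)$. Then $U-Z+X$ is also uniform and independent of $Z$. Taking it as the confounder replaces $B(t)$ by $B(t)-t$.

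## 4 Numerical Example

For $d=1$ and $L=3$ the trend has a closed form. Let $D(t)=M_0(t)\times M_1(t)$ be the vector cross product. By (3),
$$D_1(t)=e^{-A(t,2)-A(t,3)}(\theta_3-\theta_2)\det\{g_0(t),g_1(t)\},$$
and the other entries follow cyclically. Hence
$$e^{A(t,z)}=\frac{D_z(t)/D_z(0)}{D_1(t)/D_1(0)}. \tag{8}$$

The following calculation is exact. Take a drug with no effect and two equally common patient types. In period 1 their probabilities of no cause 1 event by time $t$ are $0.8$ and $0.4$.

| Period | 1 | 2 | 3 |
|---|---|---|---|
| Uptake, low risk | 0.2 | 0.5 | 0.8 |
| Uptake, high risk | 0.2 | 0.3 | 0.4 |
| $e^{-A(t,z)}$ | 1 | 1.1 | 1.2 |
| $M_0(t,z)$ | 0.480 | 0.374 | 0.240 |
| $M_1(t,z)$ | 0.120 | 0.286 | 0.480 |

Comparing treated and untreated patients within period 3 suggests that the drug lowers the cumulative incidence by $0.20$. The Wald ratio suggests a reduction of $0.30$ for every pair of periods, so comparing Wald ratios gives no warning.

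Here $D(0)=(0.2,-0.4,0.2)$ and $D(t)=(0.11088,-0.2016,0.0924)$. Formula (8) returns $e^{A(t)}=(1,\,1/1.1,\,1/1.2)$. The corrected values satisfy $a_0+a_1=0.6$ in every period, and (5) gives the true value $B(t)=0$.

## 5 Implications for the Transplant Example

The two analyses of [23] described in the introduction are special cases of (1). One lets $A(t,z)=\alpha_zt$ and assumes no confounding, while the other sets $A=0$. Both divide 1996–2003 into two periods. By Theorem 3, two periods cannot in general separate the trend from the drug.

Three periods with different uptake suffice if physicians moved gradually from one prescribing rule to another. Further periods make that assumption testable, since every triple must give the same trend differences in (8). Eight yearly periods would in principle allow three prescribing rules. However, rituximab was rarely used before 1999, so the early years carry little information about treated patients. We have not reanalyzed these data.

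## 6 Discussion

For time-to-event outcomes, an additive secular trend can be estimated and removed rather than assumed absent. The proofs use only the factorization (1), so they apply to each cause separately and also to all-cause survival.

Three substantive conditions remain. The distribution of the confounder must be stable across periods. The trend must act equally on all patients, on the additive hazard scale. Finally, either uptake must be low-dimensional or the confounder must act as in (7). Under the first option, identification is relative to models of no larger dimension.

For $d\ge3$ we have not found the exact number of periods, which lies between $2d+3$ and $d^2+d+2$. Theorem 2 holds at a fixed model. Formula (8) shows that precision can be poor when two periods have similar uptake, and we have not studied finite sample performance. Theorem 4 gives identification only, with no rate of estimation.

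## Appendix

### Proof of Theorem 1

Let $G_t$ be the $2\times r$ matrix with rows $g_0(t)^{\mathsf T}$ and $g_1(t)^{\mathsf T}$. Let $\mathcal K\subset\mathbb R^r$ be the open cone generated by the vectors $(1,\theta^{\mathsf T})^{\mathsf T}$, $\theta\in\Theta$. We use three properties.

- **(P1)** $G_t$ is continuous in $t$ and has rank 2.
- **(P2)** $G_ty$ has positive entries for $y\in\mathcal K$.
- **(P3)** If $G_tv=0$ for all $t$, then $v=0$.

The first follows from dominated convergence and Assumption 5(i), and the second from Assumptions 3 and 4. For the third, the entries of $G_0v$ sum to the first coordinate of $v$. That coordinate is therefore zero, and Assumption 5(ii) applies to the others.

Let $\mathcal T=\mathbb Q\cap[0,\tau]$. By continuity, (P3) holds with $t$ restricted to $\mathcal T$. For $p,q\in\mathbb R^2$ write $p\wedge q=p_1q_2-p_2q_1$, and set
$$\omega_{t,y}(v)=G_ty\wedge G_tv.$$
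For $y\in\mathcal K$, this is a nonzero linear form in $v$. It is continuous in $t$ and vanishes at $v=y$.

The first lemma concerns the cofactors of Darboux's theory of polynomial vector fields.

**Lemma 1.** *Let $\Gamma:\mathbb R^r\to\mathbb R^r$ be a homogeneous quadratic map, and let $\omega_t$, $t\in[0,\tau]$, be a continuous path of nonzero linear forms. Suppose that for each $t\in\mathcal T$ there is a linear form $c_t$ with $\omega_t(\Gamma(v))=c_t(v)\omega_t(v)$ for all $v$. Then $c_t$ does not depend on $t$.*

*Proof.* Work in the projective space of complex linear forms $\omega$. On the chart where the coefficient of $v_i$ is 1, divide by $\omega$ in the variable $v_i$:
$$\omega(\Gamma(v))=c_\omega(v)\omega(v)+R_\omega(v).$$
Here $R_\omega$ is free of $v_i$, and the coefficients of $c_\omega$ and $R_\omega$ are polynomials in those of $\omega$.

The set $\mathcal X$ of forms $\omega$ that divide $\omega(\Gamma(\cdot))$ is given in each chart by $R_\omega=0$. It is therefore a projective algebraic set. The quotient $c_\omega$ is unique on $\mathcal X$ and is unchanged by rescaling $\omega$, so its coefficients are regular functions on $\mathcal X$. A regular function on an irreducible complex projective variety is constant. Thus $c_\omega$ takes finitely many values.

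Since $\mathcal X$ is closed, it contains the whole path. Along the path $c_\omega$ is continuous, and hence constant. ∎

**Lemma 2.** *Let $O\subset\mathcal K$ be an open ball and $\xi:O\to\mathbb R^r$ a smooth map. Suppose that matrices $\dot G_t$ and scalar functions $\delta_t$ satisfy*
$$\dot G_ty+G_t\xi(y)=\delta_t(y)G_ty\qquad(y\in O,\ t\in\mathcal T).$$
*Then there are a matrix $J$ and constants $\eta_t$, with $\eta_0=0$, such that*
$$\xi(y)=\delta_0(y)y+Jy,\qquad \dot G_t=\eta_tG_t-G_tJ.$$

*Proof.* By (P2), $\delta_t$ is smooth. Differentiate twice in the direction $v$ and take the wedge product with $G_ty$. This gives
$$\omega_{t,y}(D^2\xi[v,v])=2D\delta_t[v]\,\omega_{t,y}(v).$$
By Lemma 1, $D\delta_t=D\delta_0$ at each $y$, so $\delta_t=\delta_0+\eta_t$. Therefore
$$G_t\{\xi(y)-\delta_0(y)y\}=(\eta_tG_t-\dot G_t)y.$$
By (P3), the expression in braces is a linear function $Jy$. Both conclusions follow. ∎

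**Lemma 3.** *There are $t_1,\dots,t_d\in\mathcal T$ such that $\omega_{t_1,y},\dots,\omega_{t_d,y}$ are linearly independent for all $y\in\mathcal K$ outside the zero set of a nonzero homogeneous polynomial.*

*Proof.* Let $k\le d$ be the maximum over $y\in\mathcal K$ of the rank of $\{\omega_{t,y}:t\in\mathcal T\}$. Near a maximizing point the rank is constant, so the common kernel varies smoothly.

Suppose $k<d$. Then this kernel has a smooth local section $\xi(y)$ that is not parallel to $y$. Lemma 2 with $\dot G_t=0$ gives $G_tJ=\eta_tG_t$ for $t\in\mathcal T$. The identity extends to $[0,\tau]$ with the continuous function
$$\eta_t=\operatorname{tr}(G_tJG_t^{\mathsf T})/\operatorname{tr}(G_tG_t^{\mathsf T}).$$
Each $\eta_t$ is an eigenvalue of $J$, so $\eta_t\equiv\eta_0=0$. By (P3), $J=0$. Then $\xi(y)$ is parallel to $y$, a contradiction.

Thus $k=d$, and a nonzero $d\times d$ minor is the required polynomial. ∎

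Call $y$ *regular* if these $d$ forms are independent. For regular $y$,
$$G_tv\parallel G_ty\ \text{ for all }t\in\mathcal T\quad\Longrightarrow\quad v\parallel y. \tag{9}$$

For any family $\tilde G=(\tilde G_t)$ of $2\times r$ matrices, let $\Omega(y;\tilde G)$ be the matrix whose rows, indexed by $t\in\mathcal T$, are the linear forms $v\mapsto G_ty\wedge\tilde G_tv$. The next lemma is a dimension count of the kind used by Sontag [16].

**Lemma 4.** *Let $L\ge L_d$. Outside a null set $\mathcal N$, the matrix $Y$ has rank $r$, every $y_z$ is regular, and any of the following polynomials in $y$ that vanishes at $y_1,\dots,y_L$ vanishes identically:*

*(a) a minor of $\Omega(y;\tilde G)$, for any $\tilde G$;*

*(b) the derivative at $h=0$ of an $r\times r$ minor of $\Omega(y;G+h\dot G)$, for any $\dot G$;*

*(c) a quadratic form of rank at most 4.*

*Proof.* The first two statements hold almost everywhere, by $L\ge r$ and Lemma 3.

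Consider a complex algebraic cone of homogeneous polynomials of a fixed degree. For almost every $\theta_1$, each component of positive dimension has a member that is nonzero at $y_1$. The members vanishing at $y_1$ then form a cone of smaller dimension. By induction and Fubini's theorem, if the cone has dimension at most $L$, then for almost every $(\theta_z)$ only its zero member vanishes at all the $y_z$. There are countably many choices of rows and columns. So it suffices to fix one and bound the dimension of each family by $L_d$.

(a) A $j\times j$ minor has the form
$$\det\{\Lambda_0(y)N_1-\Lambda_1(y)N_0\}.$$
Here $\Lambda_x(y)$ is diagonal, with entries $g_x(t)^{\mathsf T}y$ at the chosen times, and $N_0,N_1$ are arbitrary $j\times j$ matrices. For generic $N_0,N_1$, it is a scalar multiple of $\det\{\Lambda_0(y)N-\Lambda_1(y)\}$ with $N=N_1N_0^{-1}$. Conjugating $N$ by a diagonal matrix leaves this unchanged, so we may take $N_{12}=\dots=N_{1j}=1$. The Zariski closure of the family thus has dimension at most
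$$1+j^2-(j-1)\le d^2+d+2.$$

For $d=1$, the minors are binary forms of degree at most 2, so the dimension is at most 3.

For $d=2$, only $j=3$ needs a better bound. The minors lie in the span of the eight products of three linear forms, one row being chosen from each of the three matrices $G_t$. If their three kernels are distinct projective points, these cubics vanish at all three, so they span at most $10-3=7$ dimensions. By semicontinuity of rank, the bound also holds when kernels coincide.

(b) These polynomials form the image of the differential, at $G$, of the polynomial map from $\tilde G$ to the minor. The rank of the differential is at most the dimension of the closure of the image of that map, which was bounded in (a).

(c) The dimension is 3 for $r=2$, is 6 for $r=3$, and is $4r-6\le r^2-r+2$ for $r\ge4$. ∎

When $d=1$, every $y\in\mathcal K$ is regular and all these polynomials have degree at most 2. Three distinct values of $\theta_z$ then suffice.

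**Lemma 5.** *Suppose $(\theta_z)\notin\mathcal N$.*

*(a) If $t\in[0,\tau]$, $\mu\in\mathbb R^L$ and $\mu\circ a_x(t)\in V$ for $x=0,1$, then $\mu$ is a constant vector.*

*(b) Let $\dim\tilde V\le r$. Suppose that vectors $\mu(t)$ with positive entries satisfy $\mu(0)=\mathbf 1$ and $\mu(t)\circ a_x(t)\in\tilde V$ for all $t$ and $x$. Then $\tilde V=V$, and every $\mu(t)$ is a constant vector.*

*Proof.* (a) There is a matrix $\tilde G$ with $\tilde Gy_z=\mu_zG_ty_z$ for all $z$. The quadratic form $G_ty\wedge\tilde Gy$ has rank at most 4 and vanishes at every $y_z$, so it is zero. The two rows of $G_t$ are independent linear forms, and hence coprime. It follows that $\tilde G=cG_t$ for a scalar $c$, and $\mu_z=c$.

(b) We may enlarge $\tilde V$ to dimension $r$. Indeed, once the $\mu(t)$ are known to be constant vectors, the original space contains all the $a_x(t)$, which span $V$ by (P3).

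Choose a basis matrix for $\tilde V$, with rows $\tilde y_z^{\mathsf T}$. There are matrices $\tilde G_t$ with
$$\tilde G_t\tilde y_z=\mu_z(t)G_ty_z. \tag{10}$$
Thus $\tilde y_z\neq0$ and $\Omega(y_z;\tilde G)\tilde y_z=0$.

*Step 1: extension to an open set.* Let $k<r$ be the largest rank of $\Omega(y_z;\tilde G)$ over $z$, attained at $z^*$. All minors of order $k+1$ vanish at every $y_z$, so by Lemma 4(a) they vanish identically. The rank is therefore equal to $k$ near $y_{z^*}$.

On a ball $O$ about that point, the kernel has an analytic section $\varphi$ with $\varphi(y_{z^*})=\tilde y_{z^*}$. The kernel is unchanged by rescaling $y$, so we may take $\varphi$ homogeneous of degree one. Then
$$\tilde G_t\varphi(y)=\rho_t(y)G_ty\qquad(y\in O,\ t\in\mathcal T), \tag{11}$$
where $\rho_t$ is analytic and $\rho_t(y_{z^*})=\mu_{z^*}(t)>0$. Shrink $O$ so that $\rho_0\ne0$ on it. Almost every $y\in O$ is regular and has $\rho_t(y)\ne0$ for all $t\in\mathcal T$.

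*Step 2: the multipliers $\rho_t$ are proportional.* Fix such a $y$. Differentiate (11) once and twice, and take the wedge product with $G_ty$:
$$G_ty\wedge\tilde G_tD\varphi[v]=\rho_t\,\omega_{t,y}(v), \tag{12}$$
$$G_ty\wedge\tilde G_tD^2\varphi[v,v]=2D\rho_t[v]\,\omega_{t,y}(v). \tag{13}$$
If $D\varphi[v]=0$, then (12) and (9) give $v\parallel y$. But $D\varphi[y]=\varphi(y)\ne0$, so $D\varphi$ is invertible.

Put $\Gamma(v)=(D\varphi)^{-1}D^2\varphi[v,v]$. Apply (12) with $\Gamma(v)$ in place of $v$ and compare with (13). We obtain
$$\omega_{t,y}(\Gamma(v))=2\,\frac{D\rho_t[v]}{\rho_t}\,\omega_{t,y}(v).$$
By Lemma 1, $D\rho_t/\rho_t=D\rho_0/\rho_0$. This holds almost everywhere on $O$, so $\rho_t=\eta_t\rho_0$ for constants $\eta_t\ne0$ with $\eta_0=1$.

*Step 3: return to the observed periods.* Divide (11) by $\rho_0$ and differentiate at one point. This gives a matrix $J$ with $\tilde G_tJ=\eta_tG_t$ for all $t\in\mathcal T$. By (P3), $J$ is invertible. Equation (10) becomes
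$$\eta_tG_tJ^{-1}\tilde y_z=\mu_z(t)G_ty_z.$$
By (9), $J^{-1}\tilde y_z=\sigma_zy_z$ for scalars $\sigma_z$. Setting $t=0$ gives $\sigma_z=1$. Hence $\tilde y_z=Jy_z$ for all $z$, and $\tilde V=V$. Part (a) now applies at every $t\in[0,\tau]$. ∎

To finish the proof of Theorem 1, take a second model with the same observed law. By Assumption 2 it has the same $M$. By (3), its vectors $\tilde a_x(t)$ equal $\mu(t)\circ a_x(t)$ with $\mu=e^{\tilde A-A}$, and they lie in a space of dimension at most $\tilde d+1\le r$. Lemma 5(b) shows that $\tilde d=d$ and that $\mu(t)$ is constant across periods. Its first entry is 1, so $\tilde A=A$. ∎

### Proof of Theorem 2

We first prove the linearized form of Lemma 5(b).

**Lemma 6.** *Suppose $(\theta_z)\notin\mathcal N$. Let $\dot Y$ be an $L\times r$ matrix, and let $\delta(t)\in\mathbb R^L$ with $\delta(0)=0$. If*
$$\delta(t)\circ a_x(t)-\dot Yg_x(t)\in V\quad\text{for all }t\text{ and }x,$$
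*then the columns of $\dot Y$ lie in $V$.*

*Proof.* Let $\dot y_z^{\mathsf T}$ be the rows of $\dot Y$. There are matrices $\dot G_t$ with
$$\dot G_ty_z+G_t\dot y_z=\delta_z(t)G_ty_z. \tag{14}$$
Hence $\Omega(y_z;G+h\dot G)(y_z+h\dot y_z)=O(h^2)$ in each row. Multiplying by adjugates shows that each $r\times r$ minor is $O(h^2)$ at every $y_z$. By Lemma 4(b), it is $O(h^2)$ at every $y$.

On a ball of regular points, choose a smooth $\xi(y)$ such that
$$e_t(y):=G_ty\wedge\{\dot G_ty+G_t\xi(y)\}$$
vanishes for $t=t_1,\dots,t_d$. For another $t\in\mathcal T$, let $\Omega_h$ consist of the rows $t_1,\dots,t_d,t$ of $\Omega(y;G+h\dot G)$. Then
$$\Omega_h(y+h\xi)=h\,(0,\dots,0,e_t(y))^{\mathsf T}+O(h^2).$$
Multiply by the adjugate of $\Omega_h$. The left side becomes $O(h^2)$. The last column of the adjugate of $\Omega_0$ is nonzero, because $y$ is regular. Thus $e_t(y)=0$.

Lemma 2 now gives $\dot G_t=\eta_tG_t-G_tJ$ with $\eta_0=0$. Substituting in (14),
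$$G_t(\dot y_z-Jy_z)=\{\delta_z(t)-\eta_t\}G_ty_z.$$
By (9), $\dot y_z-Jy_z$ is a multiple of $y_z$. Setting $t=0$ shows that the multiple is zero. So $\dot Y=YJ^{\mathsf T}$. ∎

*Unique minimizer and choice of dimension.* The criterion $Q$ is jointly continuous in the subspace and in $M$, for the supremum norm. The subspaces of a given dimension form a compact manifold.

At the true $M$, the integrand in (4) is continuous in $t$. So if $Q(H,M)=0$ and $\dim H\le r$, the hypothesis of Lemma 5(b) holds, with the first term of (4) supplying $\mu(0)=\mathbf 1$. Hence $H=V$. Conversely, $Q(V,M)=0$ by Assumption 6. Thus $V$ is the unique minimizer in dimension $r$, and the minimum in each smaller dimension is positive.

Under Assumption 2, $\hat M$ is a Hadamard differentiable function of the empirical subdistribution functions, and $\sqrt n(\hat M-M)$ has a mean zero Gaussian limit [1, Section IV.4; 5]. In particular $Q(V,\hat M)=O_p(n^{-1})$. It follows that $P(\hat d=d)\to1$ and that $\hat V\to V$ in probability.

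*Smoothness.* Let $P_H$ be the orthogonal projection onto $H^\perp$. At $(V,M(t))$ the inner objective in (4) is a quadratic in $w$ that vanishes at $e^{A(t)}$. By Lemma 5(a), it is strictly convex on $\{w_1=1\}$. By Assumption 6, its minimizer is interior to $\mathcal W$ in that hyperplane.

Since $[0,\tau]$ is compact, the inner minimizer is a smooth function $w(H,m)$ on a neighborhood of $\{V\}\times M([0,\tau])$. Therefore $Q$ is twice continuously Fréchet differentiable near $(V,M)$.

*The Hessian.* Let $H_h$ be the column space of $Y+h\dot Y$. Every tangent direction at $V$ arises in this way, and the direction is zero exactly when $P_V\dot Y=0$. Differentiating $P_{H_h}(Y+h\dot Y)=0$ gives $\dot PY=-P_V\dot Y$.

All residuals in (4) vanish at $h=0$. Put $\delta(t)=\partial_h\log w(H_h,M(t))|_{h=0}$. Then
$$\frac12\frac{d^2}{dh^2}Q(H_h,M)\Big|_{h=0}=\sum_x\|P_V\dot Yg_x(0)\|^2+\sum_x\int_0^\tau\|P_V\{\delta(t)\circ a_x(t)-\dot Yg_x(t)\}\|^2dt.$$
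Suppose this is zero. The integrand is continuous, so it vanishes everywhere. The first term allows us to replace $\delta(0)$ by $0$. Lemma 6 then gives $P_V\dot Y=0$. Hence the Hessian is positive definite.

*Conclusion.* By the implicit function theorem, with probability tending to one $\hat V$ is a fixed continuously differentiable function of $\hat M$. The same is then true of $\hat A(t)=\log w(\hat V,\hat M(t))$ and of $\hat a_x$.

The second-stage formulas are smooth, since their denominators are bounded away from zero. For (5), the denominator is the variance of $a_1(t,z)$ across periods, which is positive and continuous in $t$. The delta method and its bootstrap version [18, Theorems 20.8 and 23.9] complete the proof. ∎

### Proof of Theorem 3

Let $U$ be uniform on $\{0,\dots,d\}$, and let $\Theta=(-\frac12,\frac12)^d$. Set
$$\pi_z(0)=\tfrac12,\qquad \pi_z(u)=\tfrac12+\theta_{zu}\ \ (u\ge1),\qquad S_0(t|u)=S_1(t|u)=e^{-(u+1)t},\qquad A=0.$$
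There is no censoring, and anyone without a cause 1 event by $\tau$ fails from cause 2 at time $2\tau$. Thus $M$ determines the observed law. Assumption 5(i) holds because $a_1$ depends on $\theta$ while $a_0+a_1$ does not. Assumption 5(ii) holds because the exponentials are linearly independent.

In this model, $g_x(t)$ is an invertible linear function of $(S_x(t|u))_{u=0}^d$. Suppose that $\tilde g_x$ and $\tilde A$ are close to $g_x$ and $0$ in $C^1[0,\tau]$, agree with them at $t=0$, and satisfy $\tilde A(t,1)=0$. With any $\tilde\theta_z\in\Theta$, they define a model with positive hazards that satisfies Assumptions 1–5. It remains to find such a model with the same $M$ and with $\tilde A\ne0$.

For $d=1$ and $L=2$, the matrix $Y$ is invertible when $\theta_1\neq\theta_2$. Keep the same $\theta_z$, and take $\tilde A(t,2)=\varepsilon t$ and $\tilde g_x(t)=Y^{-1}\{e^{\tilde A(t)}\circ a_x(t)\}$ for small $\varepsilon\neq0$.

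Now let $d\ge2$ and $L=2r$. We use the Gale transform, near a configuration that it leaves fixed [4]. Consider the square matrix
$$N(t)=[\,\operatorname{diag}\{a_0(t)\}Y,\ \operatorname{diag}\{a_1(t)\}Y\,].$$
It annihilates $(g_1(t)^{\mathsf T},-g_0(t)^{\mathsf T})^{\mathsf T}$, so it is singular.

Take $\theta_z^\circ=(s_z,s_z^2,\dots,s_z^d)$ with distinct $s_z\in(0,\frac12)$. At this point $a_1(t,z)$ is a polynomial of degree exactly $d$ in $s_z$, and $a_0+a_1$ is a positive constant in $z$. The columns of $N(t)$ therefore span the evaluations of all polynomials of degree at most $2d=L-2$. So $N(t)$ has rank $L-1$. Its left kernel is spanned by the vector with entries $\prod_{z'\ne z}(s_z-s_{z'})^{-1}$, which are nonzero and free of $t$.

For $\theta$ near $\theta^\circ$, the rank is $L-1$ for all $t\in[0,\tau]$. The left kernel vector $\nu(t)$, normalized by $\nu_1(t)=1$, is smooth in $(t,\theta)$. Define
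$$\mu_z(t)=\nu_z(t)/\nu_z(0),\qquad \tilde V=\{v:Y^{\mathsf T}(\nu(0)\circ v)=0\}.$$
Then $\dim\tilde V=r$ and $\mu(t)\circ a_x(t)\in\tilde V$. At $\theta^\circ$ we have $\mu\equiv\mathbf 1$ and $\tilde V=V$.

Let $\tilde Y$ be the orthogonal projection of the columns of $Y$ onto $\tilde V$. It has rank $r$ for $\theta$ near $\theta^\circ$. The space $\tilde V$ contains $a_0(0)$, $a_1(0)$ and their sum $\mathbf 1$. Hence the first column of $\tilde Y$ is $\mathbf 1$, and $\tilde Yg_x(0)=a_x(0)$. Read $\tilde\theta_z$ from the rows of $\tilde Y$, and define $\tilde g_x$ and $\tilde A$ by
$$\tilde Y\tilde g_x(t)=\mu(t)\circ a_x(t),\qquad \tilde A=\log\mu.$$
These agree with $g_x$ and $0$ at $t=0$, and converge to them in $C^1$ as $\theta\to\theta^\circ$. Also $\tilde\theta\to\theta^\circ$. So they give a valid model with the same $M$.

If $\tilde A\equiv0$, then $\tilde V=V$, which means that $\sum_z\nu_z(0)y_zy_z^{\mathsf T}=0$. The matrices $yy^{\mathsf T}$, $y\in\mathcal K$, span a space of dimension $r(r+1)/2\ge2r$, because $r\ge3$. So $2r$ of them are linearly independent on a dense open set of $\theta$, and on that set $\tilde A\not\equiv0$.

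On a smaller open set, $\tilde A(\cdot,z)\not\equiv0$ for one fixed $z$. Deleting periods other than $1$ and $z$ gives the result for every $2\le L\le2r$. ∎

### Proof of Theorem 4

For $\zeta\in\mathbb C$ define
$$\mathcal L_{1z}(\zeta)=E\{\pi_z(U)e^{-\zeta U}\},\qquad \mathcal L_{0z}(\zeta)=E[\{1-\pi_z(U)\}e^{-\zeta U}].$$
These are entire functions of exponential type and are positive on the real line. They are continuous in $z$, uniformly on compact sets of $\zeta$. Their sum $\mathcal L$ does not depend on $z$, and
$$M_x(t,z)=e^{-A(t,z)-xB(t)}\mathcal L_{xz}(t).$$

Let tildes denote a second model with the same observed law. The two functions $M(\cdot,z)$ agree for $z$ in a dense set $\mathcal Z$. Fix $z_0\in\mathcal Z$ and put
$$c_0=\tilde{\mathcal L}_{0z_0}\mathcal L_{1z_0},\qquad c_1=\tilde{\mathcal L}_{1z_0}\mathcal L_{0z_0},\qquad \Phi_z=c_0\mathcal L_{0z}+c_1\mathcal L_{1z}.$$
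Comparing $M_1/M_0$ at $z_0$ gives $e^{\tilde B-B}=c_1/c_0$ on $[0,\tau]$. Comparing it at any $z\in\mathcal Z$ then gives
$$\tilde{\mathcal L}_{xz}\,\Phi_z=c_x\,\mathcal L_{xz}\,\tilde{\mathcal L},\qquad x=0,1. \tag{15}$$
This holds on $[0,\tau]$, and hence on $\mathbb C$.

Suppose that $\Phi_z(\zeta)=0$ and $(c_0c_1\tilde{\mathcal L})(\zeta)\ne0$. By (15), $\mathcal L_{0z}(\zeta)=\mathcal L_{1z}(\zeta)=0$, so $\mathcal L(\zeta)=0$. Thus, for $z\in\mathcal Z$, all zeros of $\Phi_z$ lie in the zero set of $c_0c_1\mathcal L\tilde{\mathcal L}$. This set is closed, discrete and free of $z$.

By Hurwitz's theorem the same is true for every $z$, and the multiplicity of each zero is locally constant in $z$. Since $z$ ranges over an interval, all the $\Phi_z$ have the same zeros with the same multiplicities. They are positive on the real line. They also agree at $\zeta=0$, because $c_0(0)=c_1(0)$. Hadamard's factorization theorem gives $\Phi_z(\zeta)=\Phi_{z_0}(\zeta)e^{\kappa(z)\zeta}$ with $\kappa(z)$ real. Subtracting $\Phi_{z_0}$, we obtain
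$$(c_1-c_0)(\mathcal L_{1z}-\mathcal L_{1z_0})=\Phi_{z_0}\,(e^{\kappa(z)\zeta}-1). \tag{16}$$

Suppose $c_1\not\equiv c_0$. Take $z_0<z_1<z_2$, and put $\Delta_j=\mathcal L_{1z_j}-\mathcal L_{1z_0}$ and $\kappa_j=\kappa(z_j)$. By strict monotonicity, $\Delta_j$ is the Laplace transform of a positive measure equivalent to the law of $U$. By (16), $\kappa_j\ne0$ and
$$\frac{\Delta_1(\zeta)}{\Delta_2(\zeta)}=\frac{e^{\kappa_1\zeta}-1}{e^{\kappa_2\zeta}-1}.$$
The two measures have the same support, so $\zeta^{-1}\log(\Delta_1/\Delta_2)\to0$ as real $\zeta\to\pm\infty$. It follows that $\max(\kappa_1,0)=\max(\kappa_2,0)$ and $\min(\kappa_1,0)=\min(\kappa_2,0)$. Hence $\kappa_1=\kappa_2$ and $\Delta_1=\Delta_2$. This contradicts $\Delta_1(0)<\Delta_2(0)$.

Therefore $\tilde B=B$. The counterfactual curves are then identified by
$$1-F^x(t|z)=e^{-xB(t)}\{M_0(t,z)+e^{B(t)}M_1(t,z)\}.\qquad∎$$
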